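# Stability Implies Convergence for the Newton S-iteration Process in Complex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The S-iteration process of Newton–Kantorovich like alternates a damped Newton step with a full one. For holomorphic operators between complex Banach spaces, we prove that it converges to a regular zero for all parameters in $[0,1]$ if and only if its iterates stay defined and uniformly bounded under small perturbations. If the parameters are drawn at random from an arbitrarily thin complex neighbourhood of $[0,1]$, then almost surely the process either converges quadratically or leaves every bounded, uniformly regular set. With real parameters uniform on $]0,1[$, it converges almost surely from every noncritical point for every complex polynomial in one variable that has no zero-free axis of symmetry. An example shows that real parameters do not suffice for the Banach space alternative.

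**Keywords** Nonlinear operator equation · Newton's method · S-iteration process · Holomorphic operator · Almost sure convergence

**Mathematics Subject Classification** 65J15 · 47J25 · 65H04 · 37F10

## 1 Introduction

The semilocal theory of Newton's method, which began with Kantorovich [1], requires the first step to be small. Without such a condition, the iterates may be attracted to a cycle, although they are bounded and all the linear systems involved are well conditioned. The usual remedy is a line search. The Newton–Armijo method converges unless the iterates or the inverses of the derivatives become unbounded (see [2, Chap. 8]).

In [3], Sahu, Yao, Singh and Kumar applied the normal S-iteration process of Sahu [4] to the Newton operator. They proved its convergence under the majorant conditions of Ezquerro, González and Hernández [5] and compared it favourably with Newton's method. However, those conditions already make Newton's method converge, and the process needs two linear solves to reach order two. This leaves open what is gained by the damped step.

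For polynomials in one variable, McMullen [6] proved that no purely iterative rational algorithm is generally convergent in degree four or more. The obstruction can be avoided by allowing complex conjugation [7], by choosing special starting points [8], or by randomization. The closest earlier result is due to Sumi [9]. He proved that the relaxed Newton method converges almost surely, for every polynomial and every noncritical starting point, if its step lengths have an absolutely continuous law on the disc $|\lambda-1|<1$ whose compact support contains a neighbourhood of $|\lambda-1|\le 1/2$. The rate is linear. For each fixed step length, extraneous attracting cycles occur (see [10]). Huynh and Engquist [11] obtained almost sure quadratic convergence for minimization on a torus, using nondegenerate additive noise and the known optimal value.

The purpose of this paper is to show that the variable damped step removes the bounded, well-conditioned failures of Newton's method for holomorphic operators, in any dimension and with no line search. We prove the following.

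1. Convergence to a regular zero for all parameters in $[0,1]$ is *equivalent* to a stability condition that involves no bound on the first step (Theorems 4.2 and 4.3).
2. For random parameters filling a thin complex neighbourhood of $[0,1]$, the Newton–Armijo alternative holds almost surely in every complex Banach space (Theorem 5.1).
3. For polynomials in one variable, almost sure convergence needs no boundedness assumption. With real parameters, certain symmetric polynomials of even degree must be excluded (Theorem 5.2). Almost every sequence in $]0,1[$ is generally convergent in all degrees $d\ge3$, and no sequence that is not dense in $[0,1]$ has this property (Theorem 5.3).

Sections 2 and 3 contain the methods and the auxiliary results. Sections 4 and 5 contain the semilocal and the global analysis. Section 6 treats a Fredholm equation and shows the need for the hypotheses.

## 2 Newton Methods

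Throughout, $X$ and $Y$ are complex Banach spaces, $D\subset X$ is open and $F:D\to Y$ is holomorphic. We consider the equation $F(x)=0$. Let $D_0$ be the open set of points $x\in D$ at which the Fréchet derivative $F'_x$ is invertible. A zero of $F$ in $D_0$ is called *regular*. The Newton operator
$$G(x)=x-F_x'^{-1}F(x)$$
is holomorphic on $D_0$, and its fixed points are the regular zeros. We write $w_n=G^n(x_0)$ for the Newton sequence.

The normal S-iteration process [4] of an operator $T$ is
$$x_{n+1}=S_{\alpha_n}(x_n),\qquad S_\alpha(x)=T\big((1-\alpha)x+\alpha T(x)\big).\tag{1}$$
The process of [3] is the case $T=G$, $\alpha_n\in\,]0,1[$. Except in Theorem 4.1, we always take $T=G$.

Since every second step is a full Newton step, the process cannot be made to follow the Newton flow, and $\|F(x_n)\|$ need not decrease. Our arguments rest instead on the identities
$$S_0=T,\qquad S_1=T^2.\tag{2}$$
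Thus the parameter joins each point of a Newton orbit to its successor.

## 3 Preliminaries

We write $B_r[x]$ and $B_r(x)$ for closed and open balls, $\Delta$ for the open unit disc, and $\mathbb N_0=\mathbb N\cup\{0\}$. For $0<\delta\le1$, let
$$\Omega_\delta=\{\alpha\in\mathbb C:\operatorname{dist}(\alpha,[0,1])<\delta\}.$$
Note that $|\alpha|\le2$ and $|1-\alpha|\le 2$ on $\Omega_1$. Let $\psi:\Delta\to\Omega_\delta$ be the conformal map with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ maps an interval $[0,r]$ increasingly onto $[0,1]$. The numbers $r\in\,]0,1[$ and $\kappa=r/(1-r)$ depend only on $\delta$.

**Definition 3.1** Let $\varrho>0$. A point $x\in D_0$ is *$\varrho$-regular* if $B_\varrho(x)\subset D$ and $\|F_x'^{-1}F''_u\|\le1/\varrho$ for all $u\in B_\varrho(x)$.

Every point of $D_0$ is $\varrho$-regular for all small $\varrho$. The definition does not restrict the size of $F(x)$.

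The first lemma collects standard estimates of Kantorovich type.

**Lemma 3.1** *Let $x$ be $\varrho$-regular and $\eta=\|G(x)-x\|$. Then:*

(a) *Every $u\in B_{\varrho/2}[x]$ is $(\varrho/2)$-regular. The set of $\varrho$-regular points is closed in $X$.*

(b) *$G$ is Lipschitz on $B_{\varrho/2}[x]$ with constant $4(1+\eta/\varrho)$.*

(c) *If $\eta\le\varrho/72$, there is a regular zero $x^*\in B_{2\eta}[x]$. Every sequence $u_{m+1}=S_{\alpha_m}(u_m)$ with $u_0\in B_{\varrho/36}[x]$ and $\alpha_m\in\Omega_1$ is well defined, and*
$$\|u_{m+1}-x^*\|\le\frac9\varrho\|u_m-x^*\|^2,\qquad \|u_m-x^*\|\le2^{1-2^m}\|u_0-x^*\|.$$

*Proof* (a) For $u\in B_{\varrho/2}[x]$ we have $\|I-F_x'^{-1}F'_u\|\le1/2$. Hence $u\in D_0$, $\|F_u'^{-1}F'_x\|\le2$ and
$$\|F_u'^{-1}F''_w\|\le2/\varrho\quad\text{for all }w\in B_\varrho(x).\tag{3}$$
This proves the first assertion. In particular, a limit of $\varrho$-regular points lies in $D_0$, and the conditions of Definition 3.1 pass to the limit.

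(b) Differentiating $F'_u(u-G(u))=F(u)$ gives $G'_uh=F_u'^{-1}F''_u(h,u-G(u))$. Moreover,
$$\|u-G(u)\|\le2\|F_x'^{-1}F(u)\|\le2(\eta+\varrho).$$
Now use (3).

(c) The map $u\mapsto u-F_x'^{-1}F(u)$ is a $\frac12$-contraction of $B_{2\eta}[x]$ into itself. Its fixed point $x^*$ is a regular zero. By Taylor's formula and (3),
$$\|G(u)-x^*\|\le\|u-x^*\|^2/\varrho\quad\text{for all }u\in B_{\varrho/2}[x].$$
Let $e=\|u-x^*\|\le\varrho/18$, $\alpha\in\Omega_1$ and $z=(1-\alpha)u+\alpha G(u)$. Then $\|z-x^*\|\le2e+2e^2/\varrho\le3e$, so $z\in B_{\varrho/2}[x]$. Therefore $\|S_\alpha(u)-x^*\|\le9e^2/\varrho\le e/2$. Since $\|u_0-x^*\|\le\varrho/18$, both estimates follow by induction. □

The next lemma combines Bohr's bound for the linear coefficients of a bounded power series with F. Wiener's averaging over roots of unity (see [12, 13]). Its constant does not depend on $n$.

**Lemma 3.2** *Let $h:\Delta^n\to B_M[c]\subset X$ be holomorphic, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb C^n$. Then*
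$$\Big\|\sum_{k=1}^n\big(h(re_k)-h(0)\big)\Big\|\le\kappa M.$$

*Proof* By the Hahn–Banach theorem, we may assume that $X=\mathbb C$ and $c=0$. Let $a_{k,m}$ be the coefficient of $\zeta_k^m$ in the Taylor series of $h$. Fix $m\ge1$ and average $h(\omega_1t,\dots,\omega_nt)$ over all $n$-tuples of $m$th roots of unity. Only the monomials whose exponents are all divisible by $m$ survive. The result is a holomorphic function of $t\in\Delta$, bounded by $M$, whose coefficient of $t^m$ is $\sum_ka_{k,m}$. Cauchy's estimate gives $|\sum_ka_{k,m}|\le M$. Multiply by $r^m$ and sum over $m\ge1$. □

**Lemma 3.3** (Earle and Hamilton [14]; see also [15]) *Let $U\subset X$ be nonempty, bounded, connected and open, and let $\varepsilon>0$. There are a number $q<1$ and a metric $d_U$ on $U$, which dominates a positive multiple of the norm distance, with the following property. Every holomorphic $T:U\to U$ such that $B_\varepsilon(T(u))\subset U$ for all $u\in U$ is a $q$-contraction for $d_U$ and has a fixed point in $U$.*

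For a polynomial $p$ in one variable, we regard $G$ as a rational map of the Riemann sphere. In particular, multiple zeros of $p$ are fixed points of $G$.

**Lemma 3.4** *Let $p$ have degree $d$ and at least two distinct zeros. Then $G$ has degree at least two. Its fixed points are the zeros of $p$, which are attracting, and $\infty$, which has multiplier $d/(d-1)$. Every Fatou component $W$ with $G(W)\subset W$ is the immediate basin of a zero.*

The last assertion follows from the classification of invariant Fatou components [16, Theorem 16.1]. There are no indifferent fixed points, and there are no Herman rings because the Julia set of $G$ is connected (Shishikura [17]).

## 4 Semilocal Convergence Analysis

We study the algorithm of [3], allowing complex parameters.

**Algorithm 4.1** Given $x_0\in D$ and a sequence $\{\alpha_n\}$ in $\Omega_1$, let
$$z_n=(1-\alpha_n)x_n+\alpha_nG(x_n),\qquad x_{n+1}=G(z_n),\qquad n\in\mathbb N_0.\tag{4}$$
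The sequence is *well defined* if all $x_n$ and $z_n$ lie in $D_0$.

The basic estimate holds for every holomorphic operator.

**Theorem 4.1** *Let $T$ be a holomorphic map from an open subset of $X$ into $X$, and let $n\in\mathbb N$. Suppose that, for all $(\alpha_0,\dots,\alpha_{n-1})\in\Omega_\delta^n$, the iterate $x_n$ of (1) is defined and lies in a fixed ball $B_M[c]$. Then*
$$\|T^{n+1}(x_0)-T^n(x_0)\|\le\frac{\kappa M}{n}.$$

*Proof* Let $h(\zeta_1,\dots,\zeta_n)$ be the value of $x_n$ for the parameters $\psi(\zeta_1),\dots,\psi(\zeta_n)$. Then $h:\Delta^n\to B_M[c]$ is holomorphic. By (2), $h(0)=T^n(x_0)$ and $h(re_k)=T^{n+1}(x_0)$ for every $k$. The $n$ terms of the sum in Lemma 3.2 are therefore equal. □

*Remark 4.1* Among power-bounded linear operators, the estimate $\|T^{n+1}-T^n\|=O(1/n)$ characterizes Ritt operators [18, 19]. Theorem 4.1 is a nonlinear estimate of that type. It requires no convexity, compactness or nonexpansiveness.

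We consider the following conditions.

(C1) For every sequence $\{\alpha_n\}$ in $\Omega_\delta$, the sequence $\{x_n\}$ of (4) is well defined and remains in $B_M[x_0]$.

(C2) The Newton iterate $w_N$ is $\varrho$-regular for one index $N\ge72\kappa M/\varrho$.

The ratio $M/\varrho$ may be arbitrarily large.

**Theorem 4.2** *Assume* (C1) *and* (C2). *Then $F$ has a regular zero $x^*\in B_M[x_0]$ such that, for every sequence $\{\alpha_n\}$ in $[0,1]$,*
$$\|x_{N+m}-x^*\|\le2M\cdot2^{-\theta(2^m-1)},\qquad m\in\mathbb N_0,$$
*where $\theta=\ln r/\ln\varepsilon$ and $\varepsilon=\min\{r,\varrho/(72M)\}$.*

*Proof* By Theorem 4.1, $\|G(w_N)-w_N\|\le\varrho/72$. By Lemma 3.1(c), $\{w_n\}$ converges to a regular zero $x^*$, and $x^*\in B_M[x_0]$ by (C1).

Fix $\{\alpha_n\}$ in $[0,1]$ and put $\zeta_k=\psi^{-1}(\alpha_k)\in[0,r]$. For $t\in\Delta$, let $\varphi_n(t)$ be the $n$th iterate for the parameters $\psi(t\zeta_k/r)$. Then $\varphi_n$ is holomorphic and
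$$\varphi_n(0)=w_n,\qquad\varphi_n(r)=x_n,\qquad\|\varphi_n(t)-x^*\|\le2M.$$
For $|t|\le\varepsilon$, the Schwarz lemma gives $\|\varphi_N(t)-w_N\|\le2M\varepsilon\le\varrho/36$. Hence, by Lemma 3.1(c),
$$\|\varphi_{N+m}(t)-x^*\|\le2M\cdot2^{1-2^m}\quad\text{for }|t|\le\varepsilon.$$
Hadamard's three circles theorem, applied with the radii $\varepsilon\le r<1$, gives the estimate. □

We now characterize convergence.

**Theorem 4.3** *For $x_0\in D$, the following are equivalent:*

(i) *For every sequence $\{\alpha_n\}$ in $[0,1]$, the sequence (4) is well defined and converges to a regular zero.*

(ii) *Conditions* (C1) *and* (C2) *hold for some $\delta$, $M$, $\varrho$ and $N$.*

(iii) *There are $\varepsilon,M>0$ such that all sequences*
$$u_0=x_0,\qquad u_{n+1}=S_{\alpha_n}(u_n)+\xi_n,\tag{5}$$
*with $\alpha_n\in[0,1]$, $\xi_n\in X$ and $\|\xi_n\|<\varepsilon$, are well defined and remain in $B_M[x_0]$.*

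*In this case, the limit in* (i) *does not depend on $\{\alpha_n\}$.*

*Proof* Theorem 4.2 shows that (ii) implies (i) and the last assertion.

*(i) implies (ii) and (iii).* Let $a\in[0,1]^{\mathbb N_0}$, and let $x_n(a)$ be the corresponding iterates. Their limit $x^*$ is $\varrho$-regular for some $\varrho$. By Lemma 3.1(c), each $S_\alpha$ with $\alpha\in\Omega_1$ maps $B=B_{\varrho/36}(x^*)$ into $B_{\varrho/72}(x^*)$.

Choose $n$ with $x_n(a)\in B$. By continuity, there is a positive $\delta_a<\min\{1,\varrho/72\}$ with the following property. If $|\alpha_k-a_k|<2\delta_a$ and $\|\xi_k\|<\delta_a$ for $k<n$, then $u_0,\dots,u_n$ in (5) are defined, $\|u_k-x_k(a)\|\le1$ for $k\le n$, and $u_n\in B$. If also $\alpha_k\in\Omega_1$ and $\|\xi_k\|<\delta_a$ for $k\ge n$, then all later terms remain in $B$.

Finitely many of the open sets $\{b:|b_k-a_k|<\delta_a\text{ for }k<n\}$ cover the compact space $[0,1]^{\mathbb N_0}$. Let $\delta$ be the least of the corresponding numbers $\delta_a$. Every sequence in $\Omega_\delta$ is termwise within $\delta$ of a sequence in $[0,1]$. Hence all sequences (5) with $\alpha_k\in\Omega_\delta$ and $\|\xi_k\|<\delta$ are well defined and uniformly bounded. This proves (iii) and (C1). Since $\{w_n\}$ converges to a regular zero, Lemma 3.1(a) gives (C2).

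*(iii) implies (i).* Let $U_n$ be the set of all possible values of $u_n$. The set $U_{n+1}$ is a union of open balls and a continuous image of $[0,1]\times U_n\times B_\varepsilon(0)$. By induction, it is open and connected. By (2),
$$G^{n+1}(x_0)\in U_n\cap U_{n+1}\quad\text{for all }n\ge1.$$
Thus $U=\bigcup_{n\ge1}U_n$ is a bounded connected open subset of $D_0$. Also, $B_\varepsilon(S_\alpha(u))\subset U$ for all $u\in U$ and $\alpha\in[0,1]$.

By Lemma 3.3, $G=S_0$ has a fixed point $x^*\in U$. It is a regular zero, so every $S_\alpha$ fixes it. The same lemma gives $d_U(x_{n+1},x^*)\le q^nd_U(x_1,x^*)$. □

*Remark 4.2* The conditions of [3, 5] are sufficient conditions that can be checked in advance. Conditions (ii) and (iii) concern a whole family of iterates, but they are also necessary. Newton's method alone admits no such equivalence, since its perturbed orbits stay bounded near any attracting cycle.

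## 5 Global Convergence Analysis

In Theorems 5.1 and 5.2, the parameters $\alpha_n$ are independent random variables with a common law $\mu$. We first treat Banach spaces. For $0<\varrho\le M$, define the closed set
$$E(M,\varrho)=\{x\in B_M[x_0]:x\text{ is }\varrho\text{-regular and }\|G(x)-x\|\le M\}.$$

**Theorem 5.1** *Let $\mu(\Omega_1)=1$, and let the support of $\mu$ contain $\Omega_\delta$ for some $\delta>0$. Let $x_0\in D$ be arbitrary. Then:*

(a) *Let $E=E(M,\varrho)$ and $E_0=\{x\in E:\|G(x)-x\|\le\varrho/72\}$. Let $\tau$ be the first $n$ such that $x_n\notin E\setminus E_0$ or $z_n\notin E$. There are $N\in\mathbb N$ and $c>0$, depending only on $\mu$, $\delta$ and $M/\varrho$, such that*
$$\mathbb P(\tau>jN)\le(1-c)^j,\qquad j\in\mathbb N.$$

(b) *Almost surely, either $\{x_n\}$ converges quadratically to a regular zero, or the sequence $x_0,z_0,x_1,z_1,\dots$ leaves every set $E(M,\varrho)$.*

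*Proof* (a) Put $L=8M/\varrho$ and $N=\lceil288\kappa M/\varrho\rceil$, and define $\varepsilon$ by
$$(L+1)(4L^2)^N\varepsilon M=\varrho/144.\tag{6}$$
By Lemma 3.1(b), $G$ is $L$-Lipschitz on $B_{\varrho/2}[u]$ for every $u\in E$.

For $x\in E$, let $x_k(a)$ and $z_k(a)$ denote the iterates from $x$ with parameters $a=(a_0,\dots,a_{N-1})$. Let $A(x)$ be the Borel set of those $a\in\Omega_1^N$ for which
$$x_k(a),z_k(a)\in E\ \text{ for }k<N,\qquad x_N(a)\in E\setminus E_0.$$

Step I. *Let $a\in A(x)$, $b\in\Omega_\delta^N$ and $\max_k|a_k-b_k|<\varepsilon$. Then $x_k(b)$ is defined for $k\le N$, and*
$$d_k:=\|x_k(b)-x_k(a)\|\le(4L^2)^k\varepsilon M.\tag{7}$$

This is clear for $k=0$. Assume it for some $k<N$. Then $d_k\le\varrho/2$ by (6), so $z_k(b)$ is defined, and
$$\begin{aligned}z_k(b)-z_k(a)={}&(1-b_k)\big(x_k(b)-x_k(a)\big)+b_k\big(G(x_k(b))-G(x_k(a))\big)\\&+(b_k-a_k)\big(G(x_k(a))-x_k(a)\big).\end{aligned}$$
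Therefore
$$\|z_k(b)-z_k(a)\|\le(2+2L)d_k+\varepsilon M\le4L(4L^2)^k\varepsilon M\le\varrho/2.$$
Since $z_k(a)\in E$, the point $x_{k+1}(b)$ is defined, and (7) holds for $k+1$.

Step II. *There is $b\in\Omega_\delta^N$ such that no $a\in A(x)$ satisfies $\max_k|a_k-b_k|<\varepsilon$.*

Suppose not. By Step I, $x_N(b)$ is defined and lies in $B_{2M}[x_0]$ for every $b\in\Omega_\delta^N$. Theorem 4.1 gives
$$\|G^{N+1}(x)-G^N(x)\|\le2\kappa M/N\le\varrho/144.$$
Take $b=0$ and a corresponding $a\in A(x)$. By (6) and (7),
$$\|G(x_N(a))-x_N(a)\|\le\varrho/144+(L+1)d_N\le\varrho/72.$$
Thus $x_N(a)\in E_0$, which contradicts $a\in A(x)$.

Step III. *The probability estimate.*

Put $c=\big(\inf_{\beta\in\Omega_\delta}\mu(B_\varepsilon(\beta))\big)^N$. Finitely many discs of radius $\varepsilon/2$ with centres in $\Omega_\delta$ cover $\Omega_\delta$, and each has positive measure. Hence $c>0$. By Step II, $\mu^N(A(x))\le1-c$ for every $x\in E$.

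If $\tau>jN$, then $(\alpha_{iN},\dots,\alpha_{iN+N-1})\in A(x_{iN})$ for all $i<j$. Conditioning successively on the earlier parameters proves (a).

(b) Almost surely, $\tau$ is finite for all the sets $E(k,1/k)$, $k\in\mathbb N$. If the sequence stays in some $E(M,\varrho)$, then it stays in one of these sets, and so $x_\tau\in E_0$ for that set. Now apply Lemma 3.1(c). □

**Corollary 5.1** *Let $F:X\to Y$ be holomorphic and bounded on bounded sets, let $x_0\in X$, and let $\mu$ be as in Theorem 5.1. Almost surely, if (4) is well defined and*
$$\sup_n\big(\|x_n\|+\|F_{x_n}'^{-1}\|+\|F_{z_n}'^{-1}\|\big)<\infty,$$
*then $\{x_n\}$ converges quadratically to a regular zero.*

*Proof* Under this condition, the sequences $\{G(x_n)\}$, $\{z_n\}$ and $\{G(z_n)\}$ are bounded. By Cauchy's estimates, $F''$ is bounded on bounded sets. Hence all $x_n$ and $z_n$ lie in one set $E(M,\varrho)$. □

We turn to polynomials $p$ in one variable, where boundedness need not be assumed. Write $v=p/p'$, so that $G(z)=z-v(z)$, and let $P$ be the set of finite poles of $G$. The sequence (4) is now called well defined if all $x_n$ and $z_n$ lie in $\mathbb C\setminus P$.

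**Definition 5.1** A straight line is an *axis* of $p$ if the zeros of $p$, counted with multiplicity, are symmetric with respect to it. The axis is *zero-free* if it contains no zero.

A polynomial of odd degree has no zero-free axis.

As in the theory of random iteration [9, 20], we examine closed invariant sets.

**Lemma 5.1** *Let $p$ have at least two distinct zeros. Let $\Lambda\subset\mathbb C$ be a closed set that contains no zero of $p$ and is not contained in $P$. Suppose that $S_\alpha(z)\in\Lambda\cup\{\infty\}$ for all $z\in\Lambda\setminus P$ and $\alpha\in[0,1]$. Then $\Lambda$ has empty interior and contains a nondegenerate segment of a zero-free axis.*

*Proof* The set $K=\Lambda\cup\{\infty\}$ is compact, and $G(K)\subset K$.

Step I. *The interior $U$ of $K$ in the sphere is empty.*

On $U$, the iterates of $G$ omit a neighbourhood of the zeros. By Montel's theorem, $U$ lies in the Fatou set. Since $\infty$ and the poles lie in the Julia set, $U\subset\Lambda\setminus P$. Each $S_\alpha$ with $\alpha\in[0,1]$ is a nonconstant rational map, hence open, and so $S_\alpha(U)\subset U$.

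Suppose that $z\in U$. By (2), the path $\alpha\mapsto S_\alpha(z)$ joins $G(z)$ to $G^2(z)$ inside $U$. The Fatou component containing $G(z)$ is therefore invariant. By Lemma 3.4, $G^n(z)$ tends to a zero. This zero lies in $K$, a contradiction.

Step II. *$\Lambda$ contains a segment of an axis.*

Take $z\in\Lambda\setminus P$. Since $v(z)\ne0$, the rational function $\gamma(s)=S_s(z)$ is nonconstant. Choose an open interval $J\subset\,]0,1[$ on which $\gamma$ is finite, avoids $P$ and has nonzero derivative. Then $\gamma(J)\subset\Lambda\setminus P$. Define
$$\Psi(s,\alpha)=\gamma(s)-\alpha v(\gamma(s)),\qquad(s,\alpha)\in J\times\,]0,1[.$$
The map $G$ is open, and $G\circ\Psi$ takes its values in $K$. By Step I, the image of $\Psi$ has empty interior. Hence the partial derivatives $\gamma'(1-\alpha v'(\gamma))$ and $-v(\gamma)$ are everywhere linearly dependent over $\mathbb R$.

Since $\alpha$ is arbitrary, both $\lambda=\gamma'/v(\gamma)$ and $\lambda v'(\gamma)$ are real on $J$. The equation $(v\circ\gamma)'=\lambda v'(\gamma)\,(v\circ\gamma)$ shows that $v\circ\gamma$ has constant argument. As $\gamma'=\lambda v(\gamma)$, the set $\gamma(J)$ is a segment, and on it $v$ is parallel to the segment.

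After an affine change of variable, the segment lies in $\mathbb R$. The rational function $p'/p$ is real on it, so its poles and residues are symmetric under conjugation. Thus $\mathbb R$ is an axis.

Step III. *This axis is zero-free.*

Suppose that $\zeta\in\mathbb R$ is a zero. The circle $C=\mathbb R\cup\{\infty\}$ is invariant under $G$. For $u\in\gamma(J)$, the nonconstant path $\alpha\mapsto S_\alpha(u)$ joins $G(u)$ to $G^2(u)$ in $K\cap C$. Hence the component $I$ of $K\cap C$ that contains this path satisfies $G(I)\subset I$.

In the coordinate $w=1/(z-\zeta)$, the set $I$ is a compact interval $[a,b]$ with $a<b$, and $G$ becomes a continuous self-map $g$ of it. By Lemma 3.4, the only possible fixed point of $g$ is $0$, and $g'(0)>1$. Since $g$ has a fixed point, $0\in[a,b]$. If $b>0$, then $g(w)>w$ for small $w>0$, while $g(b)\le b$. This gives a second fixed point, a contradiction. The case $a<0$ is symmetric. □

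**Theorem 5.2** *Let $\mu$ have no atoms, let $\mu(\Omega_{1/2})=1$, and let the support of $\mu$ contain $[0,1]$. Let $p$ be a polynomial and $p'(x_0)\ne0$. Assume one of the following:*

(i) *$p$ has no zero-free axis;*

(ii) *$p$, $x_0$ and the parameters are real, and $p$ has a real zero;*

(iii) *the support of $\mu$ has an interior point in $\mathbb C$.*

*Then, almost surely, the sequence (4) is well defined and converges to a zero of $p$. The convergence is quadratic if this zero is simple.*

*Proof* Let $\zeta$ be a zero of multiplicity $m$. Uniformly in $\alpha\in\Omega_{1/2}$,
$$\frac{S_\alpha(z)-\zeta}{z-\zeta}\to\Big(1-\frac1m\Big)\Big(1-\frac\alpha m\Big)\quad\text{as }z\to\zeta,$$
and the limit has modulus at most $1-m^{-2}$. Thus $\{x_n\}$ converges to $\zeta$ whenever it accumulates there. Lemma 3.1(c) gives the rate for $m=1$. If $\zeta$ is the only zero, the quotient equals its limit and the theorem follows. So assume that $p$ has degree $d$ and at least two distinct zeros.

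If $x_n\in\mathbb C\setminus P$ is not a zero, then $z_n$ and $x_{n+1}$ are nonconstant rational functions of $\alpha_n$. Only finitely many values of $\alpha_n$ put one of them in $P\cup\{\infty\}$. Hence the sequence is almost surely well defined. Let $\Lambda$ be the set of its finite accumulation points.

Let $O$ and $O'$ be open discs with rational centres and radii such that $\mu(O')>0$. By the conditional Borel–Cantelli lemma, almost surely, if $x_n\in O$ infinitely often, then $(x_n,\alpha_n)\in O\times O'$ infinitely often. There are countably many such pairs of discs. Thus, almost surely, every point of $\Lambda\times\operatorname{supp}\mu$ is an accumulation point of $(x_n,\alpha_n)$. By continuity,
$$S_\alpha(z)\in\Lambda\cup\{\infty\}\quad\text{for all }z\in\Lambda\setminus P,\ \alpha\in\operatorname{supp}\mu.\tag{8}$$

Next we show that $\Lambda\not\subset P$ almost surely. As $z\to\infty$, the quotient $S_\alpha(z)/z$ tends to $(1-1/d)(1-\alpha/d)$, uniformly in $\alpha\in\Omega_{1/2}$. The modulus of this limit lies between $1/8$ and $1-d^{-2}$. Hence there are $R>0$ and $q<1$ such that $P\subset B_R(0)$ and
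$$|z|/9\le|S_\alpha(z)|\le q|z|\quad\text{for }|z|\ge9R.$$
An unbounded sequence $\{x_n\}$ therefore visits the annulus $R\le|z|\le9R$ infinitely often, and then $\Lambda\not\subset P$.

Suppose that $\{x_n\}$ is bounded and $\Lambda\subset P$. Then $v(x_n)\to\infty$. Almost surely, $|\alpha_n|\ge1/2$ for infinitely many $n$. Along these indices, $z_n\to\infty$ and $x_{n+1}=G(z_n)\to\infty$, a contradiction.

Consequently, almost surely, either $\Lambda$ contains a zero or Lemma 5.1 applies to it. The conclusion of that lemma is impossible under (i). It is impossible under (ii), because $\Lambda\subset\mathbb R$. Under (iii), property (8) and the open mapping theorem show that $\Lambda$ has an interior point, which is again impossible. Thus $\Lambda$ contains a zero. □

*Remark 5.1* With real parameters, a sequence that starts on an axis stays on it. So, for $\mu$ uniform on $]0,1[$, the process of [3] converges almost surely to a zero from every noncritical point *if and only if* $p$ has no zero-free axis. Case (iii) covers all polynomials, as Sumi's theorem [9] does, but with a quadratic rate at simple zeros and with arbitrarily small imaginary parts of the parameters.

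Call a fixed sequence $\{\alpha_n\}$ *generally convergent in degree $d$* if (4) converges to a zero for an open dense set of pairs $(p,x_0)$, where $p$ is monic of degree $d$. By [6], no periodic sequence has this property for $d\ge4$.

**Theorem 5.3** (a) *For the product Lebesgue measure, almost every sequence in $]0,1[$ is generally convergent in all degrees $d\ge3$. The open dense sets can be chosen of full measure, with quadratic convergence on them.*

(b) *A sequence in $[0,1]$ that is not dense in $[0,1]$ fails to be generally convergent in every sufficiently large degree.*

*Proof* (a) A monic polynomial with an axis has the form $e^{id\phi}q(e^{-i\phi}z-it)$, where $q$ is real and monic and $\phi,t\in\mathbb R$. This involves $d+2<2d$ real parameters, so these polynomials form a null set. So do the polynomials with a multiple zero.

By Theorem 5.2 and Fubini's theorem, for almost every sequence, the set of pairs $(p,x_0)$ for which (4) converges to a simple zero has full measure. It is therefore dense. It is also open. Indeed, finitely many steps depend continuously on $(p,x_0)$, and the hypotheses of Lemma 3.1(c) hold near a simple zero for all nearby polynomials.

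(b) The sequence omits an interval $]s,t[$ with $0<s<t<1$. Let $c_j=e^{2\pi ij/3}$, with indices modulo $3$. From the boundary of the triangle $c_0c_1c_2$, remove the three pieces $c_j+\,]s,t[\,(c_{j+1}-c_j)$. There remain three disjoint compact arcs $\Gamma_j\ni c_j$. For small $\eta$, their closed $\eta$-neighbourhoods $K_j$ are disjoint and their union has connected complement.

Apply Runge's theorem, on slightly larger neighbourhoods, to the function that equals $z-c_{j+1}$ near $K_j$. Its Newton operator is the constant $c_{j+1}$ there. We obtain a polynomial $p$ with
$$p'\ne0\quad\text{and}\quad|G-c_{j+1}|<\eta\quad\text{on }K_j,\qquad j=0,1,2.$$
These conditions persist under small perturbations of the coefficients. They thus hold on a nonempty open set of polynomials in every degree $d\ge\deg p$, and they are unchanged by normalization. They also exclude zeros in $K_j$, since $G(K_j)\subset K_{j+1}$.

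If $|x_n-c_j|<\eta$, then $z_n$ is within $\eta$ of $c_j+\alpha_n(c_{j+1}-c_j)$, which lies in some $\Gamma_i$. Hence $|x_{n+1}-c_{i+1}|<\eta$. So a sequence that starts in $\bigcup_jB_\eta(c_j)$ stays there and cannot converge to a zero. □

## 6 Examples

*Example 6.1* In the space $X=Y=C([0,1])$ of complex-valued continuous functions, consider the Fredholm equation
$$F(x)(s)=x(s)-1-\frac12\int_0^1x^3(t)\,dt=0.$$
The derivative $F'_x$ is invertible exactly when $\frac32\int_0^1x^2(t)\,dt\ne1$. In that case, $G(x)$ is the constant function
$$G(x)=\frac{1-\int_0^1x^3(t)\,dt}{1-\frac32\int_0^1x^2(t)\,dt}.$$
We have $G(0)=1$, $G(1)=0$ and $G'_0=0$. Thus Newton's method is attracted to a cycle from an open set of starting points. No criterion that implies the convergence of Newton's method applies there.

On constant functions, $G$ is the Newton operator of $z^3-2z+2$, which has odd degree and simple zeros. Let $x_0$ and $G(x_0)$ lie in $D_0$. The conditions $z_0,x_1\in D_0$ say that certain rational functions of $\alpha_0$ do not vanish. They hold at $\alpha_0=0$, and hence for all but finitely many $\alpha_0$. By Theorem 5.2, the S-iteration with parameters uniform on $]0,1[$ converges quadratically to a solution, almost surely, from every such $x_0$. If $x_0$ is real-valued, the limit is the constant $x^*\approx-1.7693$.

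*Example 6.2* Real parameters do not suffice in Theorems 4.2 and 5.1. Define $F$ on $\mathbb R^2\setminus\{0\}$ in polar coordinates by
$$(t,\phi)\mapsto(t,\phi-1/t).$$
Its Jacobian determinant is $1$. Let $R$ be the rotation by a right angle. A point $x$ moving with velocity $x-Rx/|x|$ has $\dot t=t$ and $\dot\phi=-1/t$, so $\phi-1/t$ is stationary. Hence $F'_x(x-Rx/|x|)=F(x)$, that is,
$$G(x)=Rx/|x|.$$
If $|x_0|=1$ and $\alpha_n\in[0,1]$, then $|x_n|=1$ and $1/\sqrt2\le|z_n|\le1$ for all $n$.

The map $F$ is real analytic, so it extends holomorphically to a neighbourhood of this annulus in $\mathbb C^2$. By compactness, all iterates stay in one set $E(M,\varrho)$. Nevertheless, $|F(x_n)|=1$ for all $n$.

*Example 6.3* The order $1/n$ in Theorem 4.1 is sharp, even for Newton operators. Let $F(z)=z^n$ with $n\ge2$, and let $x_0=1$. Then $S_\alpha(z)=(1-1/n)(1-\alpha/n)z$, so all iterates with parameters in $\Omega_1$ remain in $B_1[0]$. On the other hand,
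$$|w_{n+1}-w_n|=\frac1n\Big(1-\frac1n\Big)^n\ge\frac1{4n}.$$

## 7 Conclusions

The parameter of the S-iteration process joins the Newton operator to its square. For holomorphic operators, this makes stability equivalent to convergence for all parameters. With slightly complex random parameters, it almost surely excludes every failure in which the iterates remain bounded and uniformly regular, in any complex Banach space. For polynomials in one variable without a zero-free axis, the original real parameters already give almost sure global convergence. We have not proved the corresponding unconditional statement for generic polynomial systems in several variables, where the second alternative of Theorem 5.1(b) remains to be excluded.
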